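# Asymptotic Optimality of PMED for Position-based Bandits with Unknown Position Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

In the position-based multiple-play bandit problem, the click probability of an ad is the product of an unknown attraction and an unknown position bias. Komiyama, Honda and Takeda proposed the PMED algorithm for this problem, analyzed a variant with two extra safeguards, and conjectured that PMED itself is asymptotically optimal. We prove the conjecture for all numbers of arms and slots and for Lebesgue-almost every instance, under their uniqueness assumption and with explicit rules for the choices that the pseudocode leaves open. The proof combines a hidden convexity of the likelihood, exchange arguments for the exploration program, and Diophantine approximation. We also show that one of the open choices matters: under a natural alternative, the algorithm is suboptimal on an open set of instances.

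## 1 Introduction

A web page shows several ads at once, and an ad is clicked less often in a lower slot. A system that learns from clicks therefore has to separate the quality of an ad from the visibility of its slot. The position-based model does this by writing each click probability as a product of the two.

Lagrée et al. [11] studied this model with known position bias. Komiyama, Honda and Takeda [10] treated the unknown case. They derived an asymptotic regret lower bound in the manner of Graves and Lai [6] and proposed the Permutation Minimum Empirical Divergence (PMED) algorithm. PMED plugs its estimates into the program that defines the lower bound and explores as much as the solution prescribes. It has since served as an experimental baseline [1]. Later algorithms for the model [1, 4, 12] have finite-time guarantees, but these do not match the constant of the lower bound.

The regret bound in [10] concerns a different algorithm, PMED-Hinge. That algorithm discounts every empirical divergence by a hinge. It also explores uniformly whenever two estimates are close or the fit is poor. Its authors conjectured that these safeguards are unnecessary [10, Section 7 and Appendix B].

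Such safeguards are common in structured problems. The hinge was used earlier for partial monitoring [9]. Other analyses enlarge the exploration rate $\log t$ by a constant factor [2] or by a multiple of $\log\log t$ [13]. In contrast, the DMED algorithm for unstructured bandits [7] needs no such correction.

Removing the safeguards raises two difficulties.

- The standard deviation bound for a sum of many empirical divergences at level $\log t$ has the form $(\log t)^c/t$. Its sum over $t\le T$ exceeds the entire regret budget.
- When two estimates nearly tie, the plug-in program can prescribe an arbitrarily large amount of exploration. This exploration need not involve the arms that tie.

This paper makes three contributions. First, we prove that PMED is asymptotically optimal on almost every instance (Section 6). Second, we show that the order in which PMED examines its permutation matrices affects the leading constant, and we give an order that works (Sections 4 and 6). This point also concerns PMED-Hinge. Third, we observe that the two non-convex optimizations of [10] are convex in logarithmic coordinates (Section 5), which is the starting point of the regret analysis.

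The conjecture remains open on a null set of instances. This set includes the instances with a rational click probability.

## 2 Problem Setup

There are $K$ arms and $L<K$ slots. The parameter set is
$$\Theta=\{(\theta,\kappa):\ \theta\in(0,1)^K,\ 1=\kappa_1>\dots>\kappa_L>0\}\subset\mathbb R^{K+L-1}.$$
An instance is a point $(\theta^*,\kappa^*)\in\Theta$ with distinct $\theta_i^*$. A *pair* $e=(i,l)$ consists of an arm and a slot, and its click probability is $\mu^*_e=\theta^*_i\kappa^*_l$.

An *allocation* $v=(v_1,\dots,v_L)$ is a list of distinct arms, identified with its set of pairs $(v_l,l)$. In each round the system draws an allocation and observes an independent Bernoulli reward for each of its pairs. Let $b^*$ be the best allocation, and let $\Delta(v)$ be the difference between the expected rewards of $b^*$ and $v$. The regret $\mathrm{Reg}(T)$ is the sum of $\Delta$ over the first $T$ draws.

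In round $t$, let $n_v$ and $N_e$ be the numbers of earlier draws of allocation $v$ and of pair $e$. Let $\hat\mu_e$ be the empirical mean of $e$, set to zero if $N_e=0$. We write $d(p,p')$ for the Bernoulli KL divergence.

## 3 Regret Lower Bound

We restate the bound of [10] in the form needed below. Fix an allocation $b$. Its pairs are called *diagonal*, the set of all other pairs is $O_b$, and the arms outside $b$ are *bench* arms. For $q\in[0,\infty)^{O_b}$, put
$$\mathrm{out}_l(q)=\sum_{i\ne b_l}q_{i,l}-\sum_{k\ne l}q_{b_l,k},\qquad \mathcal Q_b=\{q:\ \mathrm{out}_l(q)\ge0\text{ for all }l\}.$$
Here $\mathrm{out}_l$ measures how often arm $b_l$ is left off the page.

The cone $\mathcal Q_b$ consists of the restrictions to $O_b$ of the nonnegative $K\times K$ matrices with equal row and column sums, which are the variables used in [10]. Comparing row $b_l$ with column $l$ shows that every such restriction lies in $\mathcal Q_b$. Conversely, each $q\in\mathcal Q_b$ has a *completion* $\bar q$ whose rows and columns all sum to $\sigma(q)=\sum_eq_e$. To obtain it, choose the diagonal entries so that the first $L$ columns sum to $\sigma(q)$. Then spread what each row still lacks equally over the last $K-L$ columns.

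For a $K\times L$ matrix $m$, let $\mathrm{Alt}(b,m)$ be the set of matrices $\mu'=\theta\kappa^\top$ with $(\theta,\kappa)\in\Theta$ such that

- $\mu'_e=m_e$ for all $e\in b$, and
- there is an *inversion*: $\theta_i\ge\theta_{b_l}$ for some $l$ and some $i\notin\{b_1,\dots,b_l\}$.

The exploration program $P(\mu,m,b)$ is
$$\min_{q\in\mathcal Q_b}\ \mathrm{cost}(q)=\sum_{(i,l)\in O_b}q_{i,l}(m_{b_l,l}-m_{i,l})\quad\text{s.t.}\quad\sum_{e\in O_b}q_e\,d(\mu_e,\mu'_e)\ge1\ \text{ for all }\mu'\in\mathrm{Alt}(b,m).$$
Let $C^*$ be the value of $P(\mu^*,\mu^*,b^*)$, and let $Q^*$ be its set of optimal solutions. The uniqueness assumption of [10] is that $Q^*$ is a single point.

**Theorem 1.** (Lower bound [10, Theorem 2]) *Suppose that an algorithm has expected regret $o(T^a)$ on every instance and for every $a>0$. Then $\mathbb E[\mathrm{Reg}(T)]\ge C^*\log T-o(\log T)$.*

## 4 Algorithm

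### 4.1 PMED Algorithm

PMED keeps a set $L_C$ of allocations for the current loop and a set $L_N$ for the next loop. The $K$ *cyclic* allocations are $(i,i+1,\dots,i+L-1)$ modulo $K$. Together they contain every pair.

**Algorithm 1** (PMED [10], with parameter $\alpha>0$). Start with the cyclic allocations in $L_C$ and with $L_N=\emptyset$. In round $t$:

1. Put into $L_N$ every cyclic allocation that has a pair with $N_e<\alpha\sqrt{\log t}$.
2. Find a maximum likelihood estimate (MLE) $m=\hat\theta\hat\kappa^\top$ by minimizing $D(\mu)=\sum_eN_e\,d(\hat\mu_e,\mu_e)$ over the closure of $\Theta$. The *leader* $b$ lists the $L$ arms with largest $\hat\theta_i$ in decreasing order, with ties broken arbitrarily.
3. Take any optimal solution $q$ of $P(\hat\mu,m,b)$ and decompose it into allocations $v$ with weights $c_v$. Set $r_e=N_e$. For each $v$ in turn:
   - Let $g=\min(c_v\log t,\ \min_{e\in v}r_e)$, and subtract $g$ from $r_e$ for all $e\in v$.
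   - If $g<c_v\log t$ and some pair of $v$ does not yet occur in $L_N$, put $v$ into $L_N$.
4. Draw and remove the next element of $L_C$. Put $b$ into $L_N$. If $L_C$ is empty, move the contents of $L_N$ to $L_C$.

We call an allocation, and each of its pairs, *queued* in round $t$ if it lies in $L_N$ just after $b$ is inserted.

### 4.2 Permutation Matrix and Allocation Strategy

The pseudocode in [10] leaves several choices open. We fix them as follows.

- **(C1)** Among several MLEs, take one with lexicographically largest $\hat\kappa$. If the program in Step 3 has no optimal solution, replace that step by queuing all cyclic allocations.
- **(C2)** Decompose $\bar q$ by going through the permutation matrices in lexicographic order and subtracting the largest possible multiple of each. Let $c_v=c_v(q)$ be the total weight of those whose first $L$ columns give $v$.
- **(C3)** In Step 3, examine first the allocations with $n_v\ge c_v\log t$.

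Rule (C2) is Algorithm 2 of [10], always using the lexicographically first perfect matching. It leaves no remainder, by Birkhoff's theorem. The weights $c_v(q)$ are continuous in $q$, because they are built from minima and differences.

**Lemma 2.** (Allocation step)

*(a) If $N_e<\bar q_e\log t$, then $e$ is queued in round $t$. If no pair satisfies this inequality, Step 3 inserts nothing.*

*(b) Under (C3), Step 3 inserts $v$ only if $n_v<c_v\log t$.*

*(c) A pair $e$ is queued while $N_e\le n$ in at most $(2K!+1)(n+1)$ rounds.*

*Proof.* (a) We have $\bar q_e=\sum_{v\ni e}c_v$. If $N_e<\bar q_e\log t$, then some $v\ni e$ has $g<c_v\log t$. Either $v$ is inserted or all its pairs already occur in $L_N$. If no pair is short, every $v$ has $g=c_v\log t$.

(b) Since $N_e=\sum_{v\ni e}n_v$, every allocation in the group examined first has $g=c_v\log t$.

(c) A loop has at most $K!$ rounds, so a queued pair is drawn within $2K!$ rounds. ∎

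## 5 Optimizations

Regard arms and slots as the vertices of a complete bipartite graph. The letters $i,j,b_l$ denote arms, and $k,l$ denote slots. Put
$$z_i=\log\theta_i,\qquad z_l=-\log\kappa_l,\qquad z_{(i,l)}=z_i-z_l.$$
Then $\mu_e=\exp(z_e)$, and adding a constant to all vertex coordinates leaves $\mu$ unchanged. Define $\varphi_e(u)=d(\hat\mu_e,e^u)$.

**Lemma 3.** (Hidden convexity) *In these coordinates $\Theta$ is convex, and*
$$\varphi_e''(u)=(1-\hat\mu_e)\,\frac{e^u}{(1-e^u)^2}\ge0.\tag{1}$$
*The set $\mathrm{Alt}(b,m)$ is a union of at most $KL$ convex sets. If $1>m_{b_1,1}>\dots>m_{b_L,L}>0$, all of them contain the point $z^\flat$ given by $\theta_i=m_{b_1,1}$ for all $i$ and $\kappa_l=m_{b_l,l}/m_{b_1,1}$.*

*Proof.* Up to a constant, $\varphi_e(u)=-\hat\mu_eu-(1-\hat\mu_e)\log(1-e^u)$, which gives (1). The constraints of $\Theta$, the diagonal equalities and each inversion are linear in $z$. At $z^\flat$ every inversion holds with equality. ∎

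Concavity of the binomial log-likelihood under a logarithmic link is classical [14]. Here it shows that the MLE and the search for the hardest constraint, which [10] handles by bi-convex methods, reduce to convex programs.

## 6 Analysis

**Theorem 4.** (Asymptotic optimality of PMED) *Let $K>L\ge1$. For Lebesgue-almost every instance and every $\alpha>0$, PMED with (C1)–(C3) satisfies*
$$\limsup_{T\to\infty}\frac{\mathbb E[\mathrm{Reg}(T)]}{\log T}\le\sum_v\Delta(v)\max_{q\in Q^*}c_v(q)<\infty.$$
*In particular, if $Q^*$ is a single point, then*
$$\mathbb E[\mathrm{Reg}(T)]\le C^*\log T+o(\log T).$$

The idea is as follows. Suppose that the leader is wrong although all prescribed exploration has been done. Then $D$ is at least about $\log t$ on a whole neighborhood of the truth within $\mathrm{Alt}$, and the MLE lies outside that neighborhood. Curvature should therefore force $D(\mu^*)$ to exceed $\log t$ by a margin that makes the error probabilities summable.

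By (1), this reasoning fails when all pairs across a cut of the bipartite graph have almost always been clicked. The probability of that event is too large to ignore. We show that optimality of $q$ and of the MLE then forces an approximate integer relation, which almost no instance admits.

The next theorem shows that (C3) cannot simply be omitted.

**Theorem 5.** (The order matters) *Let $K=4$ and $L=3$. Suppose that Step 3 examines the allocations in the order in which (C2) extracts them. There is a nonempty open set of instances on which $Q^*$ is a single point and*
$$\liminf_{T\to\infty}\frac{\mathbb E[\mathrm{Reg}(T)]}{\log T}>C^*.$$

**Remark 6.** The proof of Theorem 5 uses only the allocation step and the almost sure convergence of the leader and of $q$. It therefore also applies to PMED-Hinge, given the continuity result in [10, Lemma 18]. The affected step is [10, Lemma 11], which treats every pair of an inserted allocation as under-explored.

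The proofs of Theorems 4 and 5 are in Appendices B and G.

## 7 Conclusion

On almost every instance with a unique optimal exploration, PMED attains the regret lower bound with exploration rate exactly $\log t$, no hinge and no test for near ties. It does need a suitable order in its allocation step. Two questions remain: whether the exceptional null set can be removed, and whether uniqueness itself holds almost everywhere.

## A Facts

**Fact 7.** (Pinsker's inequality) $d(p,p')\ge2(p-p')^2$.

**Fact 8.** (Self-normalized deviations [3]) Let $\hat\mu^n$ be the mean of the first $n$ terms of an i.i.d. $\mathrm{Ber}(\mu)$ sequence. For $x>1$ and $t\ge3$,
$$\mathbb P\Big[\max_{n\le t}n\,d(\hat\mu^n,\mu)>x\Big]\le2e\lceil x\log t\rceil e^{-x}.$$

**Fact 9.** (Diophantine vectors; see [5]) Call $\omega\in\mathbb R^p$ *Diophantine* if there is an $a>0$ such that
$$\mathrm{dist}(\langle n,\omega\rangle,\mathbb Z)\ge(2\|n\|_\infty)^{-a}\quad\text{for all }n\in\mathbb Z^p\setminus\{0\}.$$
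By the Borel–Cantelli lemma, almost every $\omega$ is Diophantine.

## B Main Regret Bound: Proof of Theorem 4

After discarding a null set, we may assume that the numbers $\mu_e^*$ are distinct and that each is Diophantine. Choose $\delta>0$ so that they lie in $[4\delta,1-4\delta]$ and differ pairwise by at least $4\delta$. Constants may depend on the instance and on $\alpha$.

Let $\hat\mu^n_e$ be the mean of the first $n$ rewards in the i.i.d. reward sequence of pair $e$. Write
$$\tau=\log t,\qquad s=(\log\tau)^2,\qquad W=W_t=2+\sum_e\max_{n\le t}n\,d(\hat\mu_e^n,\mu^*_e).$$
Since $D(m)\le D(\mu^*)\le W$, Pinsker's inequality gives
$$\max\{|\hat\mu_e-\mu^*_e|,\ |\hat\mu_e-m_e|,\ |m_e-\mu^*_e|\}\le\sqrt{2W/N_e}.\tag{2}$$

For an allocation $v$, put $\mathrm{cost}(v)=\sum_l(m_{b_l,l}-m_{v_l,l})$. This is nonnegative because the leader is optimal for $m$. Moreover, $\mathrm{cost}(q)=\sum_vc_v\,\mathrm{cost}(v)$.

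**Lemma 10.** (Size of the program) *There is a constant $a$ such that the following hold whenever $t>K$ and all diagonal pairs have $N_e\ge W^a$.*

*(a) The program $P(\hat\mu,m,b)$ has a feasible point of cost at most $W^a$.*

*(b) If $v\ne b$ and all pairs of $v$ have $N_e\ge W^a$, then $\mathrm{cost}(v)\ge\delta^2$.*

Enlarge $a$ so that $2^a\ge L\,K!/\delta^2$, and put $A=4a+12$. Call a round $t>K$ *regular* if

- **(R1)** every pair has $N_e\ge\alpha\sqrt\tau$;
- **(R2)** every queued pair has $N_e\ge W^A$;
- **(R3)** $W\le\tau+s$.

**Lemma 11.** (Irregular rounds) *The expected number of irregular rounds up to $T$ is $o(\log T)$.*

Consider a regular round. The leader is queued, so Lemma 10 applies.

The program has an optimal solution in such a round. Otherwise (C1) would queue all pairs, and (R2) and Lemma 10 would make the program feasible with coercive cost. Since its feasible set is closed, it would then have a solution.

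Next suppose that $v\ne b$ and $c_v\ge W^a$. By Lemma 2(a) and (R2), every pair of $v$ has $N_e\ge W^a$. Lemma 10 then gives $c_v\le W^a/\delta^2$. This bound therefore holds for all $v\ne b$, and
$$\bar q_e\le\sigma(q)\le W^{2a}.\tag{3}$$

If in addition $W\ge\tau^{1/4}$, then $\bar q_e\tau\le W^{2a+4}\le W^A$. Lemma 2(a) and (R2) then imply
$$N_e\ge\bar q_e\tau\quad\text{for every pair }e.\tag{4}$$

**Lemma 12.** (Misidentification) *For almost every instance and every $\alpha>0$, there is a deterministic $t_0$ such that $b=b^*$ in every regular round with $t\ge t_0$ and $W\ge\tau^{1/4}$.*

**Lemma 13.** (Continuity) *The set $Q^*$ is nonempty and compact. As $(\mu,m)\to(\mu^*,\mu^*)$, the program $P(\mu,m,b^*)$ eventually has optimal solutions, and their distance from $Q^*$ tends to zero.*

*Proof of Theorem 4.* Fix $\epsilon>0$ and let $c_v^*=\max_{q\in Q^*}c_v(q)$. Consider a regular round after a sufficiently large deterministic time. Step 1 inserts nothing, by (R1).

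If $W\ge\tau^{1/4}$, then Step 3 inserts nothing by (4), and the leader is $b^*$ by Lemma 12.

If $W<\tau^{1/4}$, then (2) and (R1) put $\hat\mu$ and $m$ within $O(\tau^{-1/8})$ of $\mu^*$. The leader is again $b^*$, and Lemma 13 gives $c_v\le c_v^*+\epsilon$. By Lemma 2(b), an allocation $v\ne b^*$ is inserted only while $n_v<(c_v^*+\epsilon)\log T$.

Between an insertion of $v$ and the draw that it causes, $v$ is drawn at most once. The rounds just considered therefore cause at most $(c^*_v+\epsilon)\log T+2$ draws of $v$. Every other round causes at most one. By Lemma 11,
$$\mathbb E[\mathrm{Reg}(T)]\le\sum_v\Delta(v)(c_v^*+\epsilon)\log T+o(\log T).$$
Let $\epsilon\to0$. If $Q^*=\{q^*\}$, then $\sum_v\Delta(v)c_v(q^*)=C^*$. ∎

## C Proof of Lemma 10

Since $W\ge2$, constants can be absorbed into powers of $W$. Since $t>K$, every pair has been drawn. We take $a$ large enough that the bound in (2) is at most $\delta$ when $N_e\ge W^a$.

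**Part (b).** Let $l$ be the first slot at which $v$ and $b$ differ. Then $m_{b_l,l}\ge m_{v_l,l}$, and by (2) the difference is at least $2\delta$.

If $v$ omits $b_l$, replacing $v_l$ by $b_l$ gains at least $2\delta$ under $m$. Otherwise $b_l=v_k$ for some $k>l$, and likewise $m_{b_l,l}-m_{b_l,k}\ge2\delta$. Swapping the two arms then gains
$$(\hat\theta_{b_l}-\hat\theta_{v_l})(\hat\kappa_l-\hat\kappa_k)\ge4\delta^2.$$
In both cases $\mathrm{cost}(v)$ is at least the gain.

**Part (a).** Each $\hat\mu_e$ is either within $\delta$ of $\mu^*_e$ or a fraction with denominator below $2W/\delta^2$. By the Diophantine assumption, there is thus an $\eta=W^{-a_1}$, with $a_1$ constant, having two properties:

- every nonzero $\hat\mu_e$ is at least $\eta$;
- $|\hat\mu_{i,l}-\mu^*_{b_l,l}|\ge2\eta$ for all $i\ne b_l$.

Choose $\epsilon=W^{-a_2}\le\delta\eta^2/(4(K+L+1))$. Then choose $a$ so large that the bound in (2) is at most $\epsilon$ on the diagonal. This gives
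$$|\hat\mu_{i,l}-m_{b_l,l}|\ge\eta\qquad(i\ne b_l).\tag{5}$$

We claim that every $\mu'\in\mathrm{Alt}(b,m)$ differs from $\hat\mu$ by more than $\epsilon$ on some pair of $O_b$. The constant vector $q\equiv\epsilon^{-2}$ lies in $\mathcal Q_b$, and the claim makes it feasible by Pinsker's inequality. Its cost is at most $KL\epsilon^{-2}$, so the claim proves (a) for large $a$.

Suppose that $\mu'=\theta'\kappa'^\top$ violates the claim. Then $|\mu'_e-\hat\mu_e|\le\epsilon$ on all pairs. Since $\kappa'_L\ge m_{b_L,L}\ge\delta$, each row of $\hat\mu$ is either zero or has all entries at least $\eta$. A zero row has $\hat\theta_i=0$ and is fitted exactly, so we delete such rows. On the remaining pairs,
$$|\log\hat\mu_e-\log\mu'_e|\le\epsilon':=2\epsilon/\eta.$$

Let $p=\hat z-z'$ be the difference between the logarithmic coordinates of $m$ and $\mu'$. We show that consecutive values of $p$ on the vertices differ by at most $\epsilon'$.

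If there is a larger gap, slightly lower $\hat z$ on all vertices above it. Every pair across the gap has $|p_e|>\epsilon'$, so its fitted value moves toward $\hat\mu_e$. Other pairs do not change. Hence $D$ strictly decreases.

The perturbed point is feasible. Each constraint $\kappa_{l+1}\le\kappa_l$ or $\theta_i\kappa_1\le1$ bounds a difference of two coordinates, and that difference either stays fixed or moves toward its feasible value at $z'$. This contradicts the optimality of $m$.

It follows that $|m_e-\hat\mu_e|\le(K+L+1)\epsilon'<\eta$ on every pair. The inversion of $\mu'$ gives a pair $(i,l)\in O_b$ with
$$\mu'_{i,l}\ge m_{b_l,l}\ge m_{i,l}.$$
Both outer terms are at distance less than $\eta$ from $\hat\mu_{i,l}$, which contradicts (5). ∎

## D Proof of Lemma 11

A pair that violates (R1) is queued by Step 1. By Lemma 2(c), condition (R1) fails in $O(\sqrt{\log T})$ rounds and (R2) fails in $O(W_T^A)$ rounds. Fact 8 gives $\mathbb E[W_T^A]=O((\log\log T)^A)$.

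For (R3), let $Z_e$ be the maximum for pair $e$ in the definition of $W_t$. The $Z_e$ are independent. Integrating Fact 8 gives $\mathbb E[e^{(1-1/\tau)Z_e}]=O(\tau^3)$. For $\tau\ge2$, Markov's inequality yields
$$\mathbb P[W_t>\tau+s]=O\big(\tau^{3KL}e^{-s/2}/t\big)=O\big(1/(t\log^2t)\big),$$
which is summable. ∎

## E Proof of Lemma 12

The argument is deterministic. Suppose that the conclusion fails. Then there is a sequence of regular rounds, possibly from different histories, with $t\to\infty$, $W\ge\tau^{1/4}$ and a fixed leader $b\ne b^*$. We show that the instance lies in a null set that does not depend on $\alpha$.

Call a sequence *negligible* if it is $O(\tau^{-c})$ for some $c>0$, and write $X\approx Y$ if $X-Y$ is negligible. We pass to subsequences freely. In particular, we assume that discrete choices are constant and that $\log|X|/\log\tau$ converges in $[-\infty,\infty]$ for each of the finitely many sequences $X$ considered. The letter $c$ denotes positive constants.

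Put $w=\tau q$ and $F(z)=\sum_{e\in O_b}w_e\varphi_e(z_e)$. By (4), (R3) and feasibility of $q$,
$$F\le D,\qquad D(z^*)\le\tau+s,\qquad F\ge\tau\ \text{ on }\mathrm{Alt}(b,m).\tag{6}$$

Since $b\ne b^*$, the true point $z^*$ has a strict inversion. Fix $\rho>0$ so that every point within sup-distance $2\rho$ of $z^*$ represents a parameter in $\Theta$, keeps this inversion, and has click probabilities in $[\delta,1-\delta]$. For large $t$,
$$F(z)\ge\tau-1\quad\text{if }\|z-z^*\|_\infty\le\rho\text{ and each diagonal }z_e\text{ lies between }z^*_e\text{ and }\log m_e.\tag{7}$$
Indeed, by (2) and (R2), moving the slot coordinates by $O(W^{(1-A)/2})$ takes $z$ into $\mathrm{Alt}(b,m)$. By (3), the total weight of $w$ is at most $W^{2a+4}$. So this move changes $F$ by $O(W^{-3/2})$.

By (1), for $\|h\|_\infty\le\rho$ we also have
$$\varphi_e(z_e^*)+\varphi_e(z^*_e+h_e)-2\varphi_e(z^*_e+h_e/2)\ge c(1-\hat\mu_e)h_e^2.\tag{8}$$

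### Step 1: The MLE is bounded

By (2) on the diagonal, every $\hat\theta_i$ is at most $1-\delta$, and every $\hat\theta_{b_l}$ and $\hat\kappa_l$ is at least $\delta$.

Let a bench arm $j$ have $S$ clicks in $n\ge\alpha\sqrt\tau$ displays. Lowering $z^*_j$ by $\rho$ changes $D$ by at most $\rho S-c(n-S)$. By (6) and (7), this change is at least $-s-1$. Hence $S/n$ is bounded away from zero.

Moreover, $\hat\theta_j\ge S/n$, because
$$\frac{\partial D}{\partial\theta_j}\le-\frac S{\theta_j}+\frac{n-S}{1-\theta_j}<0\qquad\text{for }\theta_j<S/n.$$
Thus $g=\hat z-z^*$ is bounded.

### Step 2: A cut with few non-clicks

Let $f_e=N_e(1-\hat\mu_e)$ be the number of non-clicks of pair $e$. Take $h=\vartheta g$ for a fixed $\vartheta\in(0,1]$ with $\|h\|_\infty\le\rho$. Convexity gives $D(z^*+h)\le D(z^*)$, and (7) gives $D(z^*+h/2)\ge\tau-1$. Hence (8) implies
$$\sum_ef_eg_e^2=O(s).\tag{9}$$

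Put two vertices in the same *class* if their values of $g$ differ negligibly. Arm $b_l$ and slot $l$ are in the same class. There are at least two classes, because $\theta^*$ strictly inverts two arms and $\hat\theta$ does not.

Call a pair *crossing* if its ends lie in different classes. By (9) and (R1), a crossing pair satisfies
$$f_e\le\tau^{o(1)},\qquad\hat\mu_e\approx1.\tag{10}$$
In particular $\varphi_e(z^*_e)\ge c$. Since $(N_e-w_e)\varphi_e(z^*_e)\le D(z^*)-F(z^*)\le s+1$, it also satisfies
$$w_e\ge c\sqrt\tau.\tag{11}$$

### Step 3: Balance

Choose $\nu\in(0,1/4)$ so that each $w_e(1-\hat\mu_e)$ is either at least $\tau^{2\nu}$ or at most $\tau^{o(1)}$. Call the pairs of the first kind *stiff*, and call the diagonal pairs stiff as well. By (10), no stiff pair is crossing.

Let $\Gamma$ be the component of a bench arm $j$ in the graph of stiff pairs. Shifting $z^*$ by $\pm\rho$ on $\Gamma$ leaves all stiff pairs unchanged. For $u=z^*_e$ we have $\varphi_e(u\pm\rho)-\varphi_e(u)=\mp\rho+O(1-\hat\mu_e)$. So the shift changes $F$ by $\mp\rho B$, up to an error of at most $\tau^{o(1)}$, where
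$$B=\sum_{i\in\Gamma,\,l\notin\Gamma}w_{i,l}-\sum_{i\notin\Gamma,\,l\in\Gamma}w_{i,l}=\sum_{\text{bench }i\in\Gamma}\ \sum_lw_{i,l}-\sum_{l\in\Gamma}\mathrm{out}_l(w).$$
By (6) and (7), both changes are at least $-s-1$. Hence $|B|\le\tau^{o(1)}$.

If $j$ belongs to a crossing pair, then (11) yields a slot $l(j)\in\Gamma$ with
$$\mathrm{out}_{l(j)}(w)\ge c\sqrt\tau.\tag{12}$$
If it does not, then all slots lie in the class of $j$. In either case the class of $j$ contains a slot.

Thus every class contains a slot. Since there are at least two classes, every arm belongs to a crossing pair, and (12) holds for every bench arm. For $L=1$ we already have a contradiction.

### Step 4: Two exchanges

Let $C=\mathrm{cost}(q)$. We consider two kinds of perturbation $\xi$, both supported on crossing pairs.

- A *swap* is $\xi=\mathbf 1_{(b_l,k)}+\mathbf 1_{(b_k,l)}$, where slots $k$ and $l$ lie in different classes.
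- A *replacement* is $\xi=\mathbf 1_{(j,k)}-\mathbf 1_{(b_l,k)}$, where $j$ is a bench arm, $l=l(j)$, and slot $k$ lies outside the class of $j$.

Put $J=-\sum_e\xi_e\log m_e$ and $\lambda=\tau^\nu$. By (11) and (12), both vectors $w\pm\lambda\xi$ lie in $\mathcal Q_b$. Let $F^\pm$ be $F$ with these weights. We claim that, for some negligible $\epsilon\ge0$,
$$F^\pm\ge\tau\pm\lambda J-\lambda\epsilon\quad\text{on }\mathrm{Alt}(b,m).\tag{13}$$

*Reduction to points away from the boundary.* The diagonal of $m$ is nonincreasing and its entries are distinct, so the point $z^\flat$ of Lemma 3 exists. Given $z\in\mathrm{Alt}(b,m)$, replace it by $(1-\eta)z+\eta z^\flat$. Then raise to $\eta$ every bench parameter $\theta_j$ that is below $\eta$.

The new point is still in $\mathrm{Alt}(b,m)$, and its click probabilities lie in $[\delta\eta,1-\delta\eta]$. Each $\varphi_e$ has increased by at most $O(\eta)$. The weights are polynomial in $\tau$, so for $\eta$ a sufficiently high power of $1/\tau$, the value of $F^\pm$ increases by at most $1$. It therefore suffices to prove (13) for such points.

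For these points $h=z-z^*$ satisfies $\|h\|_\infty=O(\log\tau)$. By (10), $\varphi_e(z_e)\approx-z_e$ on crossing pairs, uniformly over such points.

*Swaps.* The diagonal constraints give $-\sum_e\xi_ez_e=J$ exactly. Together with $F(z)\ge\tau$, this proves (13).

*Replacements.* Arms $j$ and $b_l$ lie in the same class, so
$$-\sum_e\xi_ez_e=z_{b_l}-z_j\approx J+h_{b_l}-h_j.$$
Let $H$ be the largest $|h_e|$ over the stiff pairs in $O_b$. A path of stiff pairs joins $j$ to $b_l$, and $h_e\approx0$ on the diagonal. Hence $|h_{b_l}-h_j|\le(K+L)H$, up to a negligible term.

Let $\vartheta=\min(1,\rho/\|h\|_\infty)\ge c/\log\tau$. By (6)–(8),
$$F(z^*+\vartheta h)-F(z^*)\ge c\vartheta^2\lambda^2H^2-2(s+1).$$
Convexity along the segment from $z^*$ to $z$ then gives
$$F(z)\ge\tau+\frac{c\lambda^2H^2}{\log\tau}-O(\log^3\tau).$$
Finally, $c\lambda^2H^2/\log\tau-(K+L)\lambda H\ge-O(\log\tau)$, and $(\log\tau)^3/\lambda$ is negligible. This proves (13).

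By (13), the vectors $(w\pm\lambda\xi)/(\tau\pm\lambda J-\lambda\epsilon)$ are feasible. Their costs are at least $C$, and therefore
$$|\mathrm{cost}(\xi)-CJ|\le C\epsilon.$$
For a swap, $J$ is positive and bounded away from zero, so $C$ is bounded. For a replacement, $J\approx\log(\theta^*_{b_l}/\theta^*_j)\ne0$.

Write $\Lambda(x,y)=(x-y)/\log(x/y)$ for the logarithmic mean. The two exchanges give
$$(\hat\theta_{b_l}-\hat\theta_{b_k})(\hat\kappa_l-\hat\kappa_k)\approx C\log\frac1{m_{b_l,l}\,m_{b_k,k}},\tag{14}$$
$$C\approx\hat\kappa_k\,\Lambda(\hat\theta_{b_{l(j)}},\hat\theta_j).\tag{15}$$
By (15), $C$ is also bounded away from zero.

### Step 5: The shape of the cut

Fix a bench arm $j$. Suppose that two slots $k\ne k'$ lie outside its class. Then (15) gives $\hat\kappa_k\approx\hat\kappa_{k'}$. If the two slots share a class, this contradicts $\kappa^*_k\ne\kappa^*_{k'}$. If they do not, it contradicts (14).

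So exactly one slot $k$ lies outside the class of $j$, and there are exactly two classes. The same argument shows that the class of $k$ can contain a bench arm only if $L=2$. Whether or not it does, the crossing pairs together with $(b_k,k)$ form a spanning tree of the bipartite graph. In particular, there are $K+L-2$ crossing pairs.

Let $l=l(j)$ and $r=\exp(g_j-g_k)$. Then $m_e\approx r\mu^*_e$ on the crossing pairs in slot $k$, and $m_e\approx\mu_e^*/r$ on the other crossing pairs. Write $X=\mu^*_{b_k,k}$ and $Y=\mu^*_{b_l,l}$. Combining (14) and (15) gives
$$X+Y-r\mu^*_{b_l,k}-\mu^*_{b_k,l}/r\approx r\,\Lambda(\mu^*_{b_l,k},\mu^*_{j,k})\log\frac1{XY}.$$

After multiplication by $r$, this says that a fixed quadratic polynomial is negligible at $r$. Hence $r\approx r_0$ for one of its positive roots $r_0$. Consequently, on crossing pairs,
$$m_e\approx p_e:=\mu^*_er_0^{\pm1}\in(0,1).$$
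These constants satisfy, exactly,
$$XY=p_{b_l,k}\,p_{b_k,l},\qquad X+Y=p_{b_l,k}+p_{b_k,l}+\Lambda(p_{b_l,k},p_{j,k})\log\frac1{p_{b_l,k}\,p_{b_k,l}}.\tag{16}$$

### Step 6: An integer relation

By (14), $\hat\kappa_k$ differs from every other $\hat\kappa_{k'}$. Also, every $\hat\theta_i$ is below $1$. So $\hat z$ remains feasible under a small shift, of either sign, on the class of $k$. The derivative of $D$ along this shift must vanish:
$$\sum_{e\text{ crossing}}\pm\Big(\frac{f_e}{1-m_e}-N_e\Big)=0,\tag{17}$$
where the sign records whether $e$ lies in slot $k$.

If all these $f_e$ were zero, $D$ would be affine along the shift and hence constant. One direction of the shift increases $\hat\kappa$ lexicographically, which would contradict (C1).

Thus $(\pm f_e)$ is a nonzero integer vector, of size at most $\tau^{o(1)}$ by (10). By (17), the sum $\sum_e\pm f_e/(1-p_e)$ is at negligible distance from an integer. Therefore the vector $(1/(1-p_e))_e$ is not Diophantine. By Fact 9, $p$ lies in a fixed null set $\mathcal N\subset(0,1)^{K+L-2}$.

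### Step 7: The exceptional set is null

For every $p\in(0,1)^{K+L-2}$, the sum prescribed in (16) exceeds twice the square root of the prescribed product. Hence $X$ is one of two smooth functions of $p$.

The values $\mu^*_e=p_er_0^{\mp1}$ and $X$ give $\mu^*$ on a spanning tree, so they determine $(\theta^*,\kappa^*)$ smoothly. The instance therefore lies in the image of the null set $\mathcal N\times(0,\infty)$ under one of finitely many smooth maps from an open subset of $\mathbb R^{K+L-1}$ to $\mathbb R^{K+L-1}$. These images are null sets. ∎

## F Proof of Lemma 13

This is the unhinged counterpart of [10, Lemma 18], which follows Hogan [8]. We give a direct proof.

Every alternative in $\mathrm{Alt}(b^*,\mu^*)$ differs from $\mu^*$ by a fixed positive amount on the pair given by its inversion. So a large constant vector is feasible for $P(\mu^*,\mu^*,b^*)$. For $m$ near $\mu^*$, the costs of all $v\ne b^*$ are bounded away from zero, so the objective is uniformly coercive. In particular, $Q^*$ is nonempty and compact.

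Now let $(\mu^n,m^n)\to(\mu^*,\mu^*)$.

*Limits of feasible points are feasible.* Given $\mu'\in\mathrm{Alt}(b^*,\mu^*)$, rescale its columns to match the diagonal of $m^n$. For large $n$ the resulting matrices lie in $\mathrm{Alt}(b^*,m^n)$, and they converge to $\mu'$. So each constraint passes to the limit.

*The limit superior of the values is at most $C^*$.* Let $q\in Q^*$ and $\epsilon>0$. We show that $(1+\epsilon)q+\epsilon\mathbf 1$ is feasible for large $n$.

Otherwise, take violating alternatives along a subsequence. The term $\epsilon\mathbf 1$ keeps their entries away from $0$ and $1$, so a further subsequence converges to a matrix $\mu'$ with entries in $(0,1)$. This limit satisfies the conditions of $\mathrm{Alt}(b^*,\mu^*)$, except that $\kappa$ may have ties. Mixing it with $z^\flat$ removes these ties. By continuity, $\sum_eq_ed(\mu^*_e,\mu'_e)\ge1$. But the violated constraints give $(1+\epsilon)\sum_eq_ed(\mu^*_e,\mu'_e)\le1$, a contradiction.

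By coercivity, optimal solutions therefore exist for large $n$ and are bounded. All their limit points lie in $Q^*$. ∎

## G Proof of Theorem 5

Take
$$\theta^*=\zeta\,(1,\ 1-\epsilon,\ 1-2\epsilon,\ 1-4\epsilon),\qquad\kappa^*=(1,\ 1-\epsilon,\ 1-2\epsilon),$$
where first $\epsilon$ and then $\zeta$ are chosen small. Let
$$v^1=(2,1,3),\quad v^2=(1,3,2),\quad v^3=(1,2,4),\quad v^{13}=(2,1,4).$$

For $k=1,2,3$, define an alternative $\mu^k$ by multiplying each $\theta^*_i$ with $i>k$ by $\theta^*_k/\theta^*_{k+1}$, and dividing each $\kappa^*_l$ with $l>k$ by the same factor. Put
$$G_k(v)=\sum_{e\in v}d(\mu^*_e,\mu^k_e),\qquad w_k=\frac1{G_k(v^k)},\qquad\pi_k=w_k\Delta(v^k).$$
A pair $(i,l)$ contributes to $G_k$ exactly when one of $i,l$ exceeds $k$ and the other does not.

**A dual certificate.** We claim that
$$\Delta(v)\ge\sum_k\pi_kG_k(v),\tag{18}$$
with equality exactly for $b^*,v^1,v^2,v^3,v^{13}$. Equality for these five is immediate.

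For the other allocations, it suffices to prove strict inequality after dividing by $\zeta$ and letting $\zeta\to0$. In this limit, $d(\zeta p,\zeta pe^x)/\zeta\to p(e^x-1-x)$. Hence $\pi_1$ and $\pi_2$ are $1+O(\epsilon)$, and each contributing pair adds $(1+O(\epsilon))\epsilon^2/2$ to $G_1$ or $G_2$.

The three remaining permutations of $\{1,2,3\}$ have gaps $3\epsilon^2$, $3\epsilon^2$ and $4\epsilon^2$. For each of them the right side of (18) is $(2+O(\epsilon))\epsilon^2$, so the inequality is strict.

Now suppose that $v$ has arm 4 in slot $l$. Let $v'$ be the list obtained by writing 3 in place of 4. In the limit, $\Delta(v)-\pi_3G_3(v)$ equals the gap of $v'$, computed by the usual formula even if an arm repeats. There are two cases.

- If $v$ contains arm 3, this gap is at least $\epsilon-O(\epsilon^2)$. The remaining terms of (18) are $O(\epsilon^2)$.
- Otherwise $v'$ is a permutation of $\{1,2,3\}$, so it satisfies (18). Moreover, $G_k(v)\le G_k(v')$ for $k=1,2$, strictly for $k=2$ when $l<3$. When $l=3$, the allocation $v$ is $v^3$ or $v^{13}$.

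This proves the claim. The same expansion gives $w_1/w_3\to2+O(\epsilon)$, so $w_1>w_3$. All these strict inequalities persist on an open set of instances.

**The optimal solution.** Let $q^*$ give weight $w_k$ to the non-diagonal pairs of $v^k$, for $k=1,2,3$. Every alternative has $\theta_{k+1}\ge\theta_k$ for some $k$. By the diagonal constraints, it then deviates from $\mu^*$ on the pairs of $v^k$ in the same direction as $\mu^k$, and at least as far. Thus $q^*$ is feasible.

By (18), every feasible point costs at least $\sum_k\pi_k=\mathrm{cost}(q^*)$. Equality requires that every decomposition use only the five allocations above, and that all three constraints $\mu^k$ be tight. Hence $Q^*=\{q^*\}$.

Since $w_1>w_3$, extracting the identity in (C2) exhausts the entry $(2,2)$. Rule (C2) then extracts $v^2$, $v^1$ and $v^{13}$, in this order, with weights $w_2$, $w_1-w_3$ and $w_3$.

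**The behavior of the algorithm.** Almost surely, $W_t=O(\log\log t)$ by the law of the iterated logarithm. Step 1, inequality (2) and Lemma 13 then show that eventually $b=b^*$, and that $q\to q^*$. The diagonal counts grow linearly. A pair that is short of its target is drawn within $2K!$ rounds, so
$$N_e\ge(q^*_e-o(1))\log t\quad\text{for all }e\in O_{b^*}.\tag{19}$$

Every allocation examined before $v^1$ has arm 1 in slot 1, so it contains neither $(2,1)$ nor $(1,2)$. When $v^1$ is examined, both pairs therefore have residual count at least $(w_1-o(1))\log t$. The requirement for $v^1$ is only $(w_1-w_3+o(1))\log t$. Since $v^1$ is not cyclic, it is drawn only finitely often.

Consequently, $\liminf\mathrm{Reg}(T)/\log T\ge C'$ almost surely, where $C'$ is the minimum of $\sum_vc_v\Delta(v)$ subject to
$$c\ge0,\qquad c_{v^1}=0,\qquad\sum_{v\ni e}c_v\ge q_e^*\ \text{ for all }e\in O_{b^*}.$$
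Every such $c$ induces a feasible point of the exploration program, so $C'\ge C^*$. If equality held, a minimizer would decompose $q^*$ using only $b^*,v^2,v^3,v^{13}$. That would give $w_1=c_{v^{13}}\le w_3$, which is false. Hence $C'>C^*$, and Fatou's lemma completes the proof. ∎
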